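# How Many Reward Functions Separate Regularized from Stochastic Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Markov decision processes (MDPs) strictly subsume MDPs with stochastic rewards, when models are compared on all reward functions at once. We ask how many reward functions it takes to see the difference. With $n\ge4$ actions, the worst-case answer is exactly $2^{n-1}$. A regularized model that can be matched by a stochastic one on every set of $2^{n-1}$ rewards is itself a stochastic model, and this fails for $2^{n-1}-1$. With three actions the answer is three. These numbers do not depend on the states, the transition probabilities or the discount factor. Large differences are much easier to exhibit: a discrepancy $\delta$ in the policies is always witnessed by $O(n/\delta^2)$ rewards, and this order is optimal when $\delta$ is at least of order $n^{-1/2}$.

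## 1 Introduction

There are two common ways to obtain randomized optimal policies in an MDP. Reinforcement learning adds a concave regularizer to the reward [5], and econometrics adds random noise that the agent observes before acting [16]. Mai and Jaillet [11] compare these frameworks, calling two models equivalent if they have the same values and policies for every reward function. Building on [4], they show that entropy-regularized MDPs (ER-MDP) are strictly subsumed by stochastic MDPs (S-MDP). With at least three actions, these are in turn strictly subsumed by regularized MDPs (R-MDP).

Their treatment of constrained MDPs (CT-MDP) shows that the quantifier over rewards matters. An R-MDP model can be reproduced by a CT-MDP model at any *one* reward function, but in general not at *all* of them [11, Proposition 4 and Theorem 3]. An observer who watches an agent solve $k$ tasks is between these extremes. We ask how large $k$ must be before the frameworks come apart. With $n$ denoting the number of actions, our contributions are the following.

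(i) We determine the number of rewards needed, in the worst case, to show that an R-MDP model is not an S-MDP model. It is $3$ for $n=3$ and $2^{n-1}$ for $n\ge4$. The lower bound holds although the rewards are chosen with full knowledge of the model, and both values and policies are observed exactly.

(ii) We show that the corresponding numbers for the ER-MDP and CT-MDP frameworks are $2$ and $3$.

(iii) We show that $O(n/\delta^2)$ rewards witness a discrepancy of size $\delta$ from the S-MDP framework. We give a matching lower bound for $\delta$ down to order $n^{-1/2}$.

The closest earlier work concerns one-step choice, where (i) and (iii) also appear to be new. The Williams–Daly–Zachary theorem characterizes additive random utility by the signs of mixed derivatives [12]; see also [2]. Violations of these signs give the separations in [4, 6, 8]. Jain, Seth and Tomar [7] use the finite-difference form, which evaluates one choice probability at the corners of a box. Our upper bound $2^{n-1}$ is this known argument. The new point is that no smaller configuration can replace the box when $n\ge4$, and we know of no earlier lower bound that grows with $n$. The tests in [9, 13] decide whether a given finite data set is consistent with random utility. Our question is how large the data set has to be.

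Section 2 recalls the frameworks. Sections 3 and 4 treat exact and approximate separation, and Section 5 concludes. Proofs are in the appendix. We write $\Delta$ for the simplex in $\mathbb R^n$, $e_a$ for its vertices and $\mathbf 1$ for the all-ones vector.

## 2 Preliminaries

Fix a finite state set $\mathcal S$, actions $\mathcal A=\{1,\dots,n\}$ with $n\ge3$, transition probabilities $q$ and a discount factor $\gamma\in[0,1)$. Each model below is specified by functions $f_s:\mathbb R^n\to\mathbb R$. For a reward function $r$, its value function is the unique solution of

$$V(s)=f_s(w_s),\qquad w_{sa}=r(a|s)+\gamma\sum_{s'}q(s'|s,a)V(s'). \tag{1}$$

As in [11], a model may include a fixed shift $\alpha\in\mathbb R^{\mathcal S\times\mathcal A}$ of the rewards.

**Regularized MDPs.** Here $f_s(w)=\max_{\pi\in\Delta}\{w\cdot\pi+\phi_s(\pi)\}$, with $\phi_s$ continuous and concave. We assume that the maximizer is always unique, as it is for strictly concave $\phi_s$. Then $f_s$ is continuously differentiable and the optimal policy is $\nabla f_s(w_s)$. Conversely, every differentiable convex $f$ for which $f(w)-\max_a w_a$ is bounded has this form. Indeed, its conjugate $f^*$ has domain $\Delta$ and is continuous there [15, Theorem 10.2], so we can take $\phi=-f^*$. The ER-MDP models are those with $f_s(w)=\eta\log\sum_a e^{(w_a+\alpha_{sa})/\eta}$ for some $\eta>0$.

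**Stochastic MDPs.** Here $f_s(w)=\mathbb E\max_a(w_a+\epsilon_{sa})$. The noise vector $\epsilon_s$ is integrable and its coordinates may be dependent. It is continuous in the sense that $\epsilon_{sa}-\epsilon_{sb}$ has no atoms for $a\ne b$. The optimal policy is $\nabla f_s(w_s)$, the law of the maximizing action. Shifts can be absorbed in the noise.

**Constrained MDPs.** Here $f_s(w)=\sup_{\pi\in\mathcal D_s}\pi\cdot(w+\alpha_s)$ for a nonempty set $\mathcal D_s\subseteq\Delta$. The optimal stationary policies are those attaining these suprema at $w_s$.

## 3 Exact Separation between MDP Frameworks

**Definition 1 (Matching).** A model $Y$ *matches* a model $X$ on a set $R$ of reward functions if, for each $r\in R$, they have the same value function and a common optimal stationary policy.

Equivalence in the sense of [11] is matching on all reward functions.

**Definition 2 (Separation number).** For a framework $\mathcal Y$, let $\operatorname{sep}(\mathcal Y)$ be the least $k$ with the following property. If an R-MDP model $X$ can be matched on each set of at most $k$ rewards by some model of $\mathcal Y$, then $X$ is equivalent to a model of $\mathcal Y$.

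The dynamics can be removed from the problem.

**Lemma 1.** *Let $X$ be an R-MDP model with functions $f_s$. The map $r\mapsto w(r)$ defined by (1) is a bijection of $\mathbb R^{\mathcal S\times\mathcal A}$. An S-MDP model with functions $g_s$ matches $X$ at $r$ if and only if, for every $s$, the functions $g_s$ and $f_s$ have the same value and gradient at $w_s(r)$.*

Indeed, given $w$, equation (1) determines $V$ and then $r$. The second claim follows from uniqueness of the solution of (1).

Two of the frameworks are easy to separate from the R-MDP.

**Proposition 1.** $\operatorname{sep}(\text{ER-MDP})=2$ *and* $\operatorname{sep}(\text{CT-MDP})=3$.

The proof shows that every R-MDP model can be matched by a CT-MDP model on any two rewards, which extends Proposition 4 of [11]. Our main result concerns the remaining framework.

**Theorem 1.** *For every $(\mathcal S,q,\gamma)$,*

$$\operatorname{sep}(\text{S-MDP})=\begin{cases}3,&n=3,\\ 2^{n-1},&n\ge4.\end{cases}$$

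The model that gives the lower bound is simple. At each state it averages $\max_a(w_a+x_a)$, with $x_n=0$, against a *signed* density on $\mathbb R^{n-1}$ proportional to $(|x|^2-t)e^{-|x|^2/2}$, where $t>0$ is small.

By duality, $k$ rewards can refute this model only by producing a nonnegative function of $x$ that concentrates near the origin. A suitable derivative of that function is a distribution of order at most one supported on $k$ points, so its moment matrix has rank at most $2k$. Concentration forces rank at least $2^n-2$. This is an application of the partial derivative method of Nisan and Wigderson [14]. It leaves the single case $k=2^{n-1}-1$, which we exclude for $n\ge4$ by rescaling and a rigidity argument.

## 4 Approximate Separation

### 4.1 Witnessing a discrepancy of size $\delta$

We now measure how badly the stochastic framework fits. For an R-MDP model $X$ and a finite set $R$ of rewards, put

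$$\operatorname{err}_X(R)=\inf_{Y}\ \max_{r\in R,\ s\in\mathcal S}\ \tfrac12\big\|\nabla f_s(w_s(r))-\nabla g_s(w_s(r))\big\|_1 .$$

The infimum is over S-MDP models $Y$ with functions $g_s$, and $w(r)$ is computed in $X$. Thus we compare the policy of $X$ with the policy that $Y$ selects at the same action values. If $\gamma=0$, or if transitions do not depend on the action, this is the total variation distance between the two optimal policies.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold for every $(\mathcal S,q,\gamma)$.*

*(i) For every R-MDP model $X$, finite set $R$ and integer $k\ge1$, some $R'\subseteq R$ with $|R'|\le k$ satisfies*

$$\operatorname{err}_X(R')\ge\operatorname{err}_X(R)-C\sqrt{n/k}.$$

*(ii) If $C/\sqrt n\le\delta\le c$, there are an R-MDP model $X$ and a finite set $R$ with $\operatorname{err}_X(R)\ge\delta$, such that $\operatorname{err}_X(R')\le\delta/2$ for every set $R'$ of at most $cn/\delta^2$ rewards.*

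In (ii), $R'$ need not be a subset of $R$.

Part (i) samples from an optimal strategy of a zero-sum game, in the manner of [10]. The opposite sparsification, which samples rankings instead of tests, appears in [3]. Part (ii) adds random biases on triples of actions to the entropy-regularized model. As with randomly oriented majorities in voting theory [1], no noise distribution can produce all the biases. However, a few rewards are sensitive to only a sparse set of triples, and the biases on such a set can be produced by Riesz products of the type used in [17].

### 4.2 Discussion

By [11, Theorem 2], an R-MDP model can be read as a stochastic model whose noise distribution is ambiguous. Theorem 1 then says that detecting the ambiguity may require exponentially many tasks. By Theorem 2(i), ambiguity that is this hard to detect has little effect on behavior. If a model can be matched on every $k$ rewards, its error on any finite set is $O(\sqrt{n/k})$.

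The upper bound in Theorem 1 uses the value function only to locate the points $w_s(r)$. For $\gamma=0$ the theorem therefore also holds when only policies are observed. In that case it gives the exact worst-case number of utility vectors needed to refute additive random utility for a representative agent model.

## 5 Conclusion

Two rewards suffice to show that a regularized model is not entropic, and three that it is not constrained. Showing that it is not stochastic can take $2^{n-1}$, while a discrepancy $\delta$ is witnessed by $O(n/\delta^2)$. We have not determined the optimal order in Theorem 2 for $\delta$ much smaller than $n^{-1/2}$. We also do not know whether the separation number is finite when transitions depend on the action and values are not observed.

## A Proofs of the Main Results

### A.1 Proof of Proposition 1

**For the ER-MDP,** let $z(r)=(w_{sa}-f_s(w_s))_{s,a}$ and let $\pi(r)$ be the optimal policy of $X$, which is a function of $z(r)$. The ER-MDP model with parameters $(\eta,\alpha)$ matches $X$ at $r$ exactly when $\eta\log\pi(r)=z(r)+\alpha$.

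Suppose that every two rewards can be matched. Then any distinct $z,z'$ satisfy $z-z'=\eta(z,z')(\log\pi-\log\pi')$ with $\eta(z,z')>0$. Summing around a nondegenerate triangle shows that its three coefficients agree. By Lemma 1 the vectors $z(r)$ do not lie on a line, so any two pairs are linked by a chain of such triangles. Hence $\eta$ is constant, and $X$ is equivalent to an ER-MDP model.

One reward is not enough, since any model with positive policies can be matched at one reward by choosing $\alpha$. Take $f_s$ to be the average of the log-sum-exp functions with $\eta=1$ and $\eta=2$. This is not an ER-MDP model: along $w=te_1$, the slope of $\log(\pi_1/\pi_2)$ is $3/4$ at $t=0$ and tends to $1/2$ as $t\to\infty$.

**For the CT-MDP,** fix a state and two rewards, with action values $w^1,w^2$ and policies $\pi^1,\pi^2$. Distinct probability vectors are linearly independent, so some $\alpha_s$ satisfies $\alpha_s\cdot\pi^j=\phi_s(\pi^j)$ for $j=1,2$. Put $\mathcal D_s=\{\pi^1,\pi^2\}$. Then $\pi^i\cdot(w^j+\alpha_s)\le f_s(w^j)$, with equality for $i=j$. Doing this at each state matches $X$ on both rewards.

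Conversely, matching at a reward with policy $\pi$ at $s$ forces $\phi_s(\pi)=\alpha_s\cdot\pi$. Every policy in the relative interior of $\Delta$ occurs for some reward, and uniqueness of maximizers makes $\phi_s$ strictly concave there. Three rewards with distinct collinear interior policies therefore cannot be matched. ∎

### A.2 Proof of Theorem 1: the upper bound

Put $d=n-1$. Suppose that $X$ can be matched on every $2^d$ rewards, or on every three if $n=3$. Fix a state, drop its index, and define

$$\pi(x)=\nabla f(-x,0),\qquad G(x)=\pi_n(x),\qquad x\in\mathbb R^d .$$

In an S-MDP model, $G$ is the distribution function of $(\epsilon_a-\epsilon_n)_{a\le d}$. We claim that in $X$ the increment of $G$ over every box is nonnegative. For $n\ge4$ this follows from Lemma 1, since a box has $2^d$ corners.

For $n=3$, consider a square with corners $A=x$, $B=x+(t,0)$, $B'=x+(0,t)$ and $C=x+(t,t)$. Under any noise, the events "2 wins at $A$", "3 wins at $B$" and "1 wins at $C$" are pairwise disjoint. Matching on three rewards thus gives the first inequality below, and symmetry gives the second:

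$$\pi_2(A)+\pi_3(B)+\pi_1(C)\le1,\qquad \pi_1(A)+\pi_3(B')+\pi_2(C)\le1 .$$

Their sum is $G(C)-G(B)-G(B')+G(A)\ge0$. Subdivision and continuity extend this from squares to rectangles.

Comparing the optimal policy with a vertex of $\Delta$ gives

$$\sum_a\frac{\partial f}{\partial w_a}(w)\,\big(\max_b w_b-w_a\big)\le\max\phi-\min\phi .$$

So $G\to0$ when some $x_a\to-\infty$, and $G\to1$ when all $x_a\to+\infty$. Being continuous, $G$ is the distribution function of a random vector $Z$. The same inequality and continuity of $\phi$ give $f(w+te_n)-w_n-t\to\phi(e_n)$ as $t\to\infty$. Hence

$$f(w)=w_n+\phi(e_n)+\int_0^\infty\mathbb P\Big(\max_{a\le d}(w_a+Z_a)>w_n+t\Big)dt=\mathbb E\max_a(w_a+\epsilon_a),$$

where $\epsilon=(Z,0)+\phi(e_n)\mathbf 1$.

The positive parts of the $\epsilon_a$ are integrable because $f$ is finite. By monotone convergence, $\mathbb E\epsilon_a=\lim_{t\to\infty}(f(te_a)-t)\ge\phi(e_a)$, so $\epsilon$ is integrable. An atom of $\epsilon_a-\epsilon_b$ would give a tie for the maximum with positive probability at some $w$ whose other coordinates are very negative. This contradicts differentiability of $f$. So $X$ is equivalent to an S-MDP model. ∎

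### A.3 Proof of Theorem 1: the lower bound

Let $k=2$ if $n=3$, and $k=2^{n-1}-1$ if $n\ge4$. We construct an R-MDP model that can be matched on every $k$ rewards and is not equivalent to an S-MDP model.

**Test functions.** Let $d=n-1$. For $x\in\mathbb R^d$, set $x_n=0$. Let $u_1,\dots,u_d$ be the standard basis and $u_n=-(u_1+\dots+u_d)$, so that moving along $u_a$ raises $x_a$ relative to all other coordinates. Write $\partial_a$ for the derivative along $u_a$, and put $D=\partial_1\cdots\partial_n$.

For $w\in\mathbb R^n$, let $M_w(x)=\max_a(w_a+x_a)$ and let $I_{w,a}(x)$ be the indicator that $a$ attains this maximum. Call $p(w)=(w_n-w_a)_{a\le d}$ the *apex* of $w$. For a finite set $W\subset\mathbb R^n$, define

$$\mathcal H_W=\operatorname{span}\{I_{w,a},\ M_w-M_{w'}:\ w,w'\in W,\ a\in\mathcal A\}\subset L^\infty(\mathbb R^d).$$

This space contains the constants. Translating or dilating $x$ sends it to a space of the same form, with the same $|W|$.

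We have $\partial_aM_w=I_{w,a}$ for $a\le d$, and $\partial_nM_w=I_{w,n}-1$. Also $I_{w,n}$ is the indicator of $\{x\le p(w)\}$. Thus, as distributions, $DM_w=(-1)^d\delta_{p(w)}$ and $DI_{w,a}=(-1)^d\partial_a\delta_{p(w)}$. Every $h\in\mathcal H_W$ therefore satisfies

$$Dh=\sum_{w\in W}(c_w+v_w\cdot\nabla)\,\delta_{p(w)} \tag{2}$$

for some scalars $c_w$ and vectors $v_w$.

**Rank.** For a compactly supported distribution $L$, put $\widehat L(\xi)=L(e^{\xi\cdot x})$. Let $\operatorname{rk}L$ be the dimension of the span of $\widehat L$ and all its partial derivatives. This is also the rank of the moment matrix $(L(x^{\beta+\beta'}))_{\beta,\beta'}$, indexed by multi-indices.

Rank is subadditive, and each term of (2) has rank at most $2$. If $L_m\to L$ with supports in a fixed compact set, then minors converge, so $\operatorname{rk}L\le\liminf\operatorname{rk}L_m$. With $\xi_n=-(\xi_1+\dots+\xi_d)$, we have

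$$\widehat{D\nu}=(-1)^n\xi_1\cdots\xi_n\,\widehat\nu . \tag{3}$$

**Lemma 2.** *If $\nu$ is a compactly supported probability measure, then $\operatorname{rk}D\nu\ge2^n-2$.*

*Proof.* Regard $\xi$ as a point of $E=\{\xi\in\mathbb R^n:\sum_a\xi_a=0\}$. By (3), the lowest homogeneous part of $\widehat{D\nu}$ is $\pm P$, where $P=\xi_1\cdots\xi_n$. If homogeneous differential operators give independent derivatives of $P$, they give independent derivatives of $\widehat{D\nu}$, as one sees from the terms of lowest degree. It suffices to count the derivatives of $P$ on $E$.

Write $\xi^S=\prod_{a\in S}\xi_a$, and let $\rho_j$ be the dimension of the span on $E$ of the $\xi^S$ with $|S|=j$. A nonzero polynomial vanishing on $E$ has the form $(\sum_a\xi_a)Q$. If it has degree at most one in each variable, then $Q$ is constant. So $\rho_1=n-1$, and $\rho_j=\binom nj$ for $j\ne1$.

Expanding $P(\xi+\zeta)$ shows that the derivatives of order $j$ are spanned by the functions $\sum_{|S|=j}\zeta^S\xi^{S^c}$ with $\zeta\in E$. The coefficient vectors $(\zeta^S)_S$ span a space of dimension $\rho_j$, and the map from coefficient vectors to functions has rank $\rho_{n-j}$. Since $n\ge3$, one of these numbers equals $\binom nj$. The derivatives of order $j$ thus span a space of dimension $\min(\rho_j,\rho_{n-j})$. The sum over $j$ is $2^n-2$. ∎

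**Lemma 3.** *Let $n\ge4$ and let $\nu$ be a compactly supported probability measure. Suppose that $L=D\nu$ has finite support containing at least two points, and that $\operatorname{rk}L<2^n$. Then $L$ is a linear combination of point masses.*

*Proof.* Write $L=\sum_pL_p$, with $L_p$ supported at $p$. Fix actions $b\ne c$ and put $y=x_b-x_c$. Since $\xi\cdot x=\sum_{a\ne c}\xi_a(x_a-x_c)$, we can use the coordinates $t=\xi_b$ and $\zeta=(\xi_a)_{a\ne b,c}$. Let $\tau$ be the sum of the entries of $\zeta$. Up to sign, $\widehat L$ equals

$$F=t(t+\tau)\Big(\prod_a\zeta_a\Big)\widehat\nu=\sum_{\lambda\in\Lambda}F_\lambda,\qquad F_\lambda=e^{\lambda t}\sum_{i<m_\lambda}t^iF_{\lambda,i}(\zeta). \tag{4}$$

Here $\Lambda=y(\operatorname{supp}L)$, each $F_{\lambda,i}$ is a finite sum of polynomials times exponentials, and $F_{\lambda,m_\lambda-1}\ne0$.

The functions $t^ie^{\lambda t}$ are independent, so each $F_{\lambda,i}$ vanishes on all coordinate hyperplanes. Every monomial in its Taylor series is therefore divisible by $\prod_a\zeta_a$. Let $S$ range over the subsets of the $n-2$ variables $\zeta_a$. The mixed derivatives $\partial_\zeta^SF_{\lambda,m_\lambda-1}$ have distinct lowest monomials in graded lexicographic order, and so are independent.

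Each $F_\lambda$ is obtained from $F$ by applying a polynomial in $\partial_t$. Comparing exponents $\lambda$ and top powers of $t$ shows that the functions $(\partial_t-\lambda)^i\partial_\zeta^SF_\lambda$, with $i<m_\lambda$, are independent. Thus $\operatorname{rk}L\ge2^{n-2}\sum_\lambda m_\lambda$, and so $\sum_\lambda m_\lambda\le3$.

Suppose that $y$ is not constant on $\operatorname{supp}L$. We claim that every $m_\lambda$ is $1$. Otherwise the multiplicities are $2$ and $1$, and for some $\lambda$ and $\mu\ne0$,

$$e^{-\lambda t}F=A(\zeta)+tB(\zeta)+e^{\mu t}C(\zeta).$$

Since $F$ vanishes at $t=0$ and at $t=-\tau$, we get $\tau B=(e^{-\mu\tau}-1)C$. Write $B=\sum_zB_z(\zeta)e^{z\cdot\zeta}$ and $C=\sum_zC_z(\zeta)e^{z\cdot\zeta}$, with finitely many nonzero polynomial coefficients. Comparing coefficients gives

$$\tau B_z=C_{z+\mu\mathbf 1}-C_z .$$

As $C_{z+j\mu\mathbf 1}=0$ for large $j$, every $C_z$ is divisible by $\tau$. So on the hyperplane $\tau=0$, the function $e^{-\lambda t}F$ is affine in $t$. By (4) it has a double zero at $t=0$, so it vanishes identically there. But $\widehat\nu>0$, and since $n-2\ge2$ there is a vector $\zeta$ with nonzero entries and $\tau=0$. This contradicts (4) and proves the claim.

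Multiplying a distribution by $y-\lambda$ applies $\partial_t-\lambda$ to its transform. The claim thus says that

$$(y-y(p))L_p=0\quad\text{for all }p. \tag{5}$$

Suppose instead that $x_b-x_c$ is constant on the support. The support has at least two points, so some $x_b-x_a$ is not constant on it, and then neither is $x_a-x_c$. Adding (5) for these two differences gives (5) for $x_b-x_c$.

Hence $L_p$ is annihilated by every affine function vanishing at $p$, and is a multiple of $\delta_p$. ∎

**Lemma 4.** *There is no sequence of nonnegative functions $h_m\in\mathcal H_{W_m}$, with $|W_m|\le k$, such that $h_m\,dx\to\delta_0$ vaguely.*

*Proof.* List the apices of $W_m$ as $p_{m,1},\dots,p_{m,k}$, with repetitions if necessary. Passing to a subsequence, we may assume that each converges or tends to infinity.

We use the following observation twice. If $h_m\,dx\to\nu$ vaguely, then $Dh_m\to D\nu$, so by (2) the distribution $D\nu$ is supported on the limits of the apices. Let $k_p$ be the number of apices tending to $p$. Multiplying (2) by a smooth cutoff around $p$ and passing to the limit gives

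$$\operatorname{rk}(D\nu)_p\le2k_p . \tag{6}$$

For $\nu=\delta_0$, Lemma 2 now gives $k_0\ge2^{n-1}-1$. This is a contradiction when $n=3$.

Let $n\ge4$. Then all $k$ apices tend to $0$, and after small translations we may assume $p_{m,1}=0$. Use the norm $\|x\|=\max_{a\le n}x_a-\min_{a\le n}x_a$, and put $\ell_m=\max_j\|p_{m,j}\|\to0$. We have $\ell_m>0$ for large $m$, since otherwise (2) would give $\operatorname{rk}D\delta_0\le2$.

Suppose that $\|x\|>\ell_m$ and that $a$ minimizes $x_a$. Then $a$ does not attain the maximum $M_w(x)$ for any $w\in W_m$. Replacing $x$ by $x-u_a$ therefore changes none of the functions $I_{w,b}$ or $M_w-M_{w'}$, so $h_m(x-u_a)=h_m(x)$. This replacement is a piecewise translation, is injective off a null set, and increases the norm by $1$. Hence

$$\int_{\ell_m<\|x\|\le1}h_m\ \le\ \int_{1\le\|x\|\le2}h_m\ \longrightarrow\ 0 .$$

Consider the rescaled functions $\ell_m^d\,h_m(\ell_mx)\in\mathcal H_{W_m/\ell_m}$. Their mass on the unit ball tends to $1$, and their mass on $\{1<\|x\|\le1/\ell_m\}$ tends to $0$. Along a subsequence they converge vaguely to a probability measure $\nu$ on the unit ball, and their apices converge. One limiting apex is $0$ and another has norm $1$. By Lemma 2 and (6),

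$$2^n-2\le\operatorname{rk}D\nu\le\sum_p\operatorname{rk}(D\nu)_p\le\sum_p2k_p=2^n-2 .$$

So equality holds throughout, and $(D\nu)_p$ has rank $2k_p\ge2$ at each limiting apex $p$. In particular $D\nu$ has at least two points in its support. Lemma 3 says that each $(D\nu)_p$ has rank at most $1$, a contradiction. ∎

**The model.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $|x|$ be the Euclidean norm. There is $t\in(0,1)$ such that

$$\int h(x)\,(|x|^2-t)\,\varphi(x)\,dx>0\quad\text{for all nonzero } h\ge0 \text{ in }\mathcal H_W,\ |W|\le k. \tag{7}$$

Otherwise we could find such functions $h_m$ with $\int h_m\varphi=\varphi(0)$ and $\int|x|^2h_m\varphi\to0$. They would converge vaguely to $\delta_0$, contrary to Lemma 4. Define

$$\varrho(x)=\frac{|x|^2-t}{d-t}\,\varphi(x),\qquad f(w)=\int M_w\,\varrho .$$

Then $\int\varrho=1$ and $f(w)-\max_aw_a$ is bounded. Also $f$ is continuously differentiable, with $\partial f/\partial w_a=\int I_{w,a}\varrho$.

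Fix $W$ with $|W|\le k$. Consider the convex cone of functionals $h\mapsto\int h\varrho'$ on the finite-dimensional space $\mathcal H_W$, where $\varrho'\ge0$ is bounded with compact support. If $h\mapsto\int h\varrho$ were outside this cone, separation would give a nonzero $h\in\mathcal H_W$ with $\int h\varrho\le0\le\int h\varrho'$ for all such $\varrho'$. Then $h\ge0$ almost everywhere, contradicting (7).

So some $\varrho'$ has the same integrals as $\varrho$ on $\mathcal H_W$. It is a probability density because $1\in\mathcal H_W$. Draw $Z$ from $\varrho'$, take the noise $(Z,0)+c\mathbf 1$, and let $g$ be its expected maximum function. On $W$, the functions $g$ and $f$ have the same gradients and the same differences of values. For a suitable constant $c$ they have the same values.

Since $k\ge2$ and each such $g$ is convex, $f(w')\ge f(w)+\nabla f(w)\cdot(w'-w)$ for all $w,w'$. So $f$ is convex, and $f_s=f$ defines an R-MDP model $X$. By Lemma 1, $X$ can be matched on every $k$ rewards.

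In an S-MDP model equivalent to $X$, the vector $(\epsilon_a-\epsilon_n)_{a\le d}$ would have distribution function $p\mapsto\int_{x\le p}\varrho$. This is impossible, because $\varrho<0$ near the origin. ∎

### A.4 Proof of Theorem 2(i)

We use two standard bounds [18, Theorem 8.3.23 and its proof]. Let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions with VC dimension at most $v$, where $v\ge1$. Then

$$\mathbb E\max_{\chi\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\chi(z_i)-\mathbb E\chi\Big|\le C\sqrt{\frac vk},\qquad \mathbb E\max_{\chi\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\omega_i\chi(z_i)\Big|\le C\sqrt{\frac vk}. \tag{8}$$

In the first bound the $z_i$ are i.i.d. In the second they are fixed, and the $\omega_i$ are independent uniform signs.

Noise distributions at different states are chosen separately, so $\operatorname{err}_X(R)$ is the maximum of the errors at individual states. Fix a state attaining it, and let $W=\{w_s(r):r\in R\}$. Call $\epsilon\in\mathbb R^n$ *generic* if $w+\epsilon$ has a unique largest entry for each $w\in W$. A *test* is a pair $z=(w,B)$ with $w\in W$ and $B\subseteq\mathcal A$. Let $\chi_\epsilon(z)$ indicate that the winner of $w+\epsilon$ is in $B$, and let $\bar\chi(z)$ be the probability of $B$ under $\nabla f_s(w)$.

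The class of functions $\chi_\epsilon$ with $\epsilon$ generic has VC dimension less than $4n$. Indeed, on $m$ tests the sequence of winners $(a_i)$ uniquely maximizes $\sum_i(w_{i,a_i}+\epsilon_{a_i})$. The noise term depends only on how often each action occurs, so these counts determine the sequence. There are thus at most $\binom{m+n-1}{n-1}$ sequences. For $m=4n$ this is at most $(5e)^n<2^{4n}$.

Each pattern of winners on $W$ occurs on an open set, so every mixture of patterns comes from an admissible noise distribution. By the minimax theorem, some distribution on tests satisfies

$$\mathbb E_z[\bar\chi(z)-\chi_\epsilon(z)]\ge\operatorname{err}_X(R)\quad\text{for all generic }\epsilon .$$

Sample $k$ tests from it. By (8) and the variance bound for the average of $\bar\chi$, some sample satisfies

$$\frac1k\sum_i\big[\bar\chi(z_i)-\chi_\epsilon(z_i)\big]\ge\operatorname{err}_X(R)-C\sqrt{n/k}\quad\text{for all generic }\epsilon .$$

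Averaging over any noise distribution shows that one of these tests has at least this error. Let $R'$ consist of one reward for each sampled test. ∎

### A.5 Proof of Theorem 2(ii)

The parameter $\beta$ below will be a fixed multiple of $\delta$. Put $m=\lfloor n/3\rfloor$, $\theta=4\beta$ and $\ell=\lfloor\theta^{-2}\rfloor$. Let $b\ge1$ be a large absolute constant. For suitable constants in the theorem, the range of $\delta$ ensures that $\beta$ is small, $\ell\ge4$ and $2b\ell\le m$.

Take disjoint sets of actions $A_1,A_2,A_3$, each identified with $\mathbb Z_m$. We use triples of the form $(x,y,x+y)\in A_1\times A_2\times A_3$. Two such triples share at most one action.

**Lemma 5.** *There is a family $H$ of at least $b\ell m$ such triples with the following property, where $c_1=1/(16e^3b^2)$. Every $H'\subseteq H$ with $|H'|\le c_1\ell m$ can be partitioned into $H_1,H_2$ so that each action of $A_i$ lies in at most $\ell$ triples of $H_i$.*

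*Proof.* View triples as edges $(x,y)$ between $A_1$ and $A_2$, and include each independently with probability $2b\ell/m$. A given set of $j$ vertices spans at least $\ell j/2$ edges with probability at most $(ebj/m)^{\ell j/2}$. The probability that this happens for some set with $1\le j\le2c_1m$ is at most

$$\sum_j(2em/j)^j(ebj/m)^{2j}\le\sum_{j\ge1}(4e^3b^2c_1)^j=\tfrac13 .$$

By Chebyshev's inequality there are at least $b\ell m$ edges with probability above $1/2$. Fix a graph with that many edges and no such vertex set.

Every nonempty set of at most $c_1\ell m$ edges then has a vertex of degree between $1$ and $\ell$. Otherwise it would have $j\le2c_1m$ vertices and more than $\ell j/2$ edges. Assign to this vertex its edges, delete them, and repeat. Let $H_i$ consist of the edges assigned to vertices of $A_i$. ∎

**Lemma 6.** *For $H'$ as in Lemma 5 and any signs $\omega_T$, there is a random vector $\sigma\in[-1,1]^n$ such that, with $\sigma^T=\prod_{a\in T}\sigma_a$,*

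$$\big|\mathbb E\sigma^T-\beta\omega_T\mathbb 1\{T\in H'\}\big|\le256\,|T|^4\beta^2\quad\text{for all nonempty }T\subseteq\mathcal A .$$

*Proof.* We first treat $H_1$. Take independent uniform signs on $A_2\cup A_3$, put $\sigma_a=0$ outside the three sets, and for $a\in A_1$ define

$$\sigma_a=\tfrac12\operatorname{Im}\prod_{T\in H_1,\ T\ni a}\big(1+i\theta\,\omega_T\,\sigma^{T\setminus\{a\}}\big).$$

Then $|\sigma_a|\le\frac12(1+\theta^2)^{\ell/2}<1$, and $\mathbb E\sigma^T=\theta\omega_T/2$ for $T\in H_1$.

For any other nonempty $T$, put $\tau=|T|$ and $z=\tau^2\theta$. We show that $|\mathbb E\sigma^T|\le16z^2$. We may assume that $z\le1/4$, and that $T$ meets $A_1$ and lies in $A_1\cup A_2\cup A_3$.

Let $U=T\setminus A_1$. Form the graph whose edges are the pairs $T'\setminus\{a\}$ with $a\in T\cap A_1$ and $a\in T'\in H_1$. It is simple and bipartite, and is a union of at most $\tau$ matchings with at most $\ell$ edges each. Expanding the products bounds $|\mathbb E\sigma^T|$ by $\sum_I\theta^{|I|}$, summed over edge sets $I$ with $|I|\ge2$ whose odd-degree vertices are exactly $U$. Smaller $I$ do not occur, because each $a\in T\cap A_1$ contributes at least one edge and $T\notin H_1$.

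Each such $I$ is an edge-disjoint union of cycles and of paths with both ends in $U$. Give a path or cycle of length $j$ the weight $\theta^j$. The paths of length one have total weight $\lambda_1\le z$. The longer paths and the cycles have total weight

$$\lambda_2\le\tau\sum_{j\ge2}(\tau\theta)^j+\ell\sum_{j\ge4}(\tau\theta)^j\le4z^2 .$$

Therefore

$$\sum_I\theta^{|I|}\le e^{\lambda_1+\lambda_2}-1-\lambda_1\le\lambda_2+(\lambda_1+\lambda_2)^2\le8z^2 .$$

Make the same construction for $H_2$, with $A_1$ and $A_2$ exchanged, and mix the two laws equally. ∎

**Perturbing the Gumbel distribution.** Fix a smooth nonzero function $\psi\ge0$, supported in $[1,2]$, such that $|\psi|$, $|z\psi'|$ and $|z(z\psi')'|$ are at most $1/2$. For $\sigma\in[-1,1]$, the formula

$$F_\sigma(x)=e^{-z}(1+\sigma\psi(z)),\qquad z=e^{-x},$$

defines a distribution function. Given a random $\sigma\in[-1,1]^n$, draw the noises $\epsilon_a$ conditionally independently from $F_{\sigma_a}$. Expanding the distribution function of the maximum and integrating gives

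$$\mathbb E\max_a(w_a+\epsilon_a)=f_0(w)-\sum_{T\ne\emptyset}\mathbb E[\sigma^T]\,J_T(w), \tag{9}$$

where $f_0(w)$ is $\log\sum_ae^{w_a}$ plus Euler's constant, and

$$J_T(w)=\int_0^\infty\exp\Big(-y\sum_ae^{w_a}\Big)\prod_{a\in T}\psi(ye^{w_a})\,\frac{dy}y .$$

Adding a constant to $w$ does not change $J_T$, so we may normalize $p_a=e^{w_a}$ to sum to one. The set $A(y)=\{a:1\le yp_a\le2\}$ has at most $y$ elements, and the integrand vanishes unless $T\subseteq A(y)$. Put

$$\mu_T=\int_0^\infty e^{-y}\,\mathbb 1\{T\subseteq A(y)\}\,dy .$$

Then $0\le J_T\le1$. Differentiating under the integral in a direction $v$ with $\|v\|_\infty\le1$ gives the first bound below, and counting subsets of $A(y)$ gives the other two:

$$|\partial_vJ_T|\le2^{1-|T|}\mu_T,\qquad\sum_{|T|=3}\mu_T\le1,\qquad\sum_T|T|^42^{-|T|}\mu_T\le\int_0^\infty y^4(3/2)^ye^{-y}dy<\infty . \tag{10}$$

**The model.** For signs $\omega_T$ to be chosen, define

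$$f=f_0-\beta\sum_{T\in H}\omega_TJ_T .$$

To check convexity it suffices to consider directions with $\sum_ap_av_a=0$. Put $Q=\sum_ap_av_a^2=\partial_v^2f_0$. The exponential factor in $J_T$ has first derivative zero and second derivative $-yQe^{-y}$. Also $v_a^2\le yQ$ for $a\in A(y)$. For $|T|=3$ this gives $|\partial_v^2J_T|\le(1+9)Q\mu_T/8$. By (10), $f$ is convex when $\beta\le1/2$. Since $f(w)-\max_aw_a$ is bounded, $f_s=f$ defines an R-MDP model $X$.

**A set of rewards with large error.** Let $J^\circ$ be the function $J_T$ when $T$ has three actions and there are no others. It is positive at $(0,0,0)$ and zero at $(1,0,0)$. So there is $w^\circ\in\mathbb R^3$ with $\kappa=-\partial J^\circ/\partial w_1(w^\circ)>0$. The number $\kappa$ is an absolute constant, and we set $\beta=2\delta/\kappa$. Let $p^\circ$ be the logit probability of the first action at $w^\circ$.

For $T\in H$, let $a_T$ be its action in $A_1$, and let $w^T$ equal $w^\circ$ on $T$ and $-L$ elsewhere. As $L\to\infty$, the contributions of all other triples vanish by (10). Fix $L$ so large that, for every choice of signs and every $T\in H$,

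$$\Big|\frac{\partial f}{\partial w_{a_T}}(w^T)-p^\circ-\beta\kappa\,\omega_T\Big|\le\frac{\beta\kappa}4 .$$

By the second bound in (8) and the VC bound of A.4, we can choose the signs so that every generic $\epsilon$ satisfies

$$\Big|\frac1{|H|}\sum_{T\in H}\omega_T\big(\chi_\epsilon(w^T,\{a_T\})-p^\circ\big)\Big|\le C_0\sqrt{\frac n{|H|}}\le\frac{\beta\kappa}4 .$$

Here $C_0$ is absolute. The last inequality holds for a large enough absolute $b$, since $|H|\ge b\ell m\ge bn/(160\beta^2)$.

For any S-MDP function $g$, the average over $T\in H$ of $\omega_T\,\partial(f-g)/\partial w_{a_T}(w^T)$ is therefore at least $\beta\kappa/2=\delta$. By Lemma 1 the points $w^T$ come from a set $R$ of rewards, and $\operatorname{err}_X(R)\ge\delta$.

**Small sets of rewards have small error.** Choose an absolute constant $K$ with $\int_K^\infty y^3e^{-y}dy\le3\kappa$. Let $R'$ be any set of at most $c_1\ell m/K^3$ rewards. This bound is at least $cn/\delta^2$ for an absolute $c>0$.

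Fix a state $s$. Call an action *heavy* for $r\in R'$ if $p_a\ge1/K$ at $w_s(r)$. Let $H'$ consist of the triples of $H$ whose three actions are heavy for one and the same $r\in R'$. Each reward has at most $K$ heavy actions, so $|H'|\le c_1\ell m$. Take $\sigma$ from Lemma 6, and let $g$ be the S-MDP function (9).

At any $w_s(r)$ with $r\in R'$, each triple $T\in H\setminus H'$ contains an action that is not heavy. So $T\subseteq A(y)$ forces $y>K$. By Lemma 6 and (10), every direction with $\|v\|_\infty\le1$ satisfies

$$|\partial_v(f-g)|\le C_1\beta^2+\frac\beta4\int_K^\infty\frac{y^3}6e^{-y}dy\le C_1\beta^2+\frac{\beta\kappa}8\le\frac\delta2 ,$$

where $C_1$ is absolute and the last step holds for small $\beta$. Taking $v$ to be the indicator of a set of actions bounds the total variation distance. Doing this at every state gives $\operatorname{err}_X(R')\le\delta/2$. ∎
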